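\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\N}{\mathcal N}
\newcommand{\B}{\mathcal B}
\newcommand{\LL}{\mathcal L}
\newcommand{\dv}{\nabla\cdot}
\newcommand{\dist}{\operatorname{dist}}

\title{Viscosity-Robust and Pressure-Robust PINNs for Oseen Problems without Reaction: A Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistent physics-informed neural networks (CPINNs) take their loss from a stability estimate. For the stationary Oseen equations, the energy estimate degenerates with the viscosity unless a positive reaction term is present. We characterize the smooth solenoidal convection fields for which no such term is needed. On a bounded Lipschitz domain in two or three dimensions, the residual controls the velocity uniformly in the viscosity, for a field and all its small $C^1$ perturbations, if and only if two conditions hold: no streamline stays in the closed domain, and a finite-dimensional space of standing modes is trivial. The second condition is caused by the pressure and has no scalar counterpart. It fails for an explicit flow in an annulus. On piecewise smooth domains, however, it holds on an open dense subset of the fields that satisfy the first. For these fields we obtain, on the cube, primal and pressure-robust CPINN losses with viscosity-independent error bounds, and the optimal recovery rate with its exact dependence on the viscosity. For Poiseuille-type flows in a duct, the stability constant has exact order $\nu^{-1/3}$.
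\end{abstract}

\noindent\textbf{Keywords.} Consistent physics-informed neural networks; Oseen problem; high Reynolds number; pressure robustness; optimal recovery.

\noindent\textbf{MSC codes.} 35Q35, 35B25, 41A25, 65N35, 68T07, 76D07.

\section{Introduction}
Each step of the Picard iteration for the steady Navier--Stokes equations is an Oseen problem. On a bounded Lipschitz domain $\Omega\subset\R^d$, $d=2,3$, with boundary $\Gamma$, the velocity $u$ and the pressure $p$ satisfy
\begin{equation}\label{oseen}
-\nu\Delta u+(\beta\cdot\nabla)u+\sigma u+\nabla p=f,\quad \dv u=0\quad\text{in }\Omega,\qquad u=g\quad\text{on }\Gamma .
\end{equation}
We take a constant viscosity $\nu\in(0,1]$ and coefficients $\beta\in W^{1,\infty}(\Omega)^d$, $\sigma\in L^\infty(\Omega)$ with
\begin{equation}\label{mu}
\mu:=\sigma-\tfrac12\dv\beta\ge0 .
\end{equation}
For $f\in H^{-1}(\Omega)^d$ and $g\in H^{1/2}(\Gamma)^d$ with zero flux, there is a unique solution with $p$ of mean zero, and
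\begin{equation}\label{classical}
\|u\|_{H^1(\Omega)}+\|p\|_{L^2(\Omega)}\le C(\nu)\big(\|f\|_{H^{-1}(\Omega)}+\|g\|_{H^{1/2}(\Gamma)}\big).
\end{equation}
Rapidly oscillating fields show that $C(\nu)$ is at least of order $1/\nu$. The customary remedy is to measure the velocity in $L^2$ and to assume $\mu\ge\kappa>0$. This covers problems that come from time stepping. It excludes the steady Picard iteration, where $\sigma=\dv\beta=0$ and the energy method again gives only $1/\nu$.

In the finite element literature, pressure robustness is surveyed in \cite{JLMNR}. The convection-robust $L^2$ velocity estimates of \cite{ABBGLM,BBG} assume a positive reaction coefficient; see \cite{AAJ} for a recent robust a posteriori estimator. For the \emph{scalar} convection--diffusion equation the reaction is not needed if every streamline leaves the domain, because one can test with the solution times a weight that decreases along the flow \cite{DEF,AM}. For \eqref{oseen} this test function is not solenoidal, and the pressure enters the estimate. Related analytical work treats time-dependent flow in a channel \cite{LS,TW} and the stability of inviscid flow through permeable walls \cite{MY}. We know of no earlier necessary and sufficient condition for the steady problem.

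Physics-informed neural networks \cite{RPK} minimize sampled residuals, so their error guarantees inherit the stability constant. Bonito, DeVore, Petrova and Siegel \cite{BDPS} introduced consistent losses and related them to optimal recovery, and Singh \cite{S} studied scalar convection--diffusion in that framework. Mishra and Khan \cite{MK} derived CPINNs for \eqref{oseen} from \eqref{classical}, including a pressure-robust planar loss built on the curl of the residual. Their analysis assumes $\mu\ge\kappa>0$ and does not track $\nu$, although their test of pressure robustness has $\mu=0$. This leaves open the question that matters at high Reynolds number: for which flows does a small loss force a small error, however small the viscosity?

\subsection{Novel contribution}
Call $\beta$ \emph{flushing} if no complete streamline lies in $\overline\Omega$. A \emph{standing mode} is a solution $\xi$ of the homogeneous inviscid problem with $\xi\cdot n=0$ and $(\beta\cdot n)\xi=0$ on $\Gamma$ (Definition~\ref{def}). We prove the following.
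\begin{itemize}
\item For every flushing field, the standing modes form a finite-dimensional space, and modulo this space \eqref{oseen} is stable uniformly in $\nu$ (Theorem~\ref{main}). Corners, obstacles and streamlines tangent to $\Gamma$ are allowed.
\item Let $\sigma=0$ and let $\beta$ be smooth and solenoidal. Uniform stability holds in a $C^1$ neighborhood of $\beta$ \emph{if and only if} $\beta$ is flushing and has no nonzero standing mode. On piecewise smooth domains such fields are open and dense among flushing fields (Theorem~\ref{char}). This is the main result.
\item The scalar criterion is false for incompressible flow. There is a smooth flow that removes every particle in a fixed time and still has a stability constant of order $1/\nu$ (Theorem~\ref{annulus}).
\item For flushing fields without standing modes on the square or cube, we give primal and pressure-robust losses whose error bounds are independent of $\nu$, and we find the optimal recovery rate uniformly in $\nu$ (Theorems~\ref{loss}--\ref{OR}).
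\item Flows that vanish on a wall are never flushing. For all unidirectional duct flows we prove a uniform weighted estimate instead, which gives the sharp constant $\nu^{-1/3}$ for Poiseuille-type profiles (Theorem~\ref{duct}).
\end{itemize}
The proofs use three classical ideas: the scalar weight of \cite{DEF,AM}, Kato's solenoidal boundary layer of width $\nu$ \cite{K}, and the short-wave packets of \cite{FV,LH}.

\subsection{Outline of the paper}
Section~\ref{s2} fixes the notation. Section~\ref{s3} proves the stability estimate and Section~\ref{s4} the characterization. Section~\ref{s5} treats loss functionals and optimal recovery, and Section~\ref{s6} contains three examples. The density statement is proved in Appendix~\ref{app}.

\section{Function spaces and analytical framework}\label{s2}
\subsection{Function spaces}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and use the same symbols for scalar and vector spaces. Let $\mathcal V$ be the set of solenoidal fields in $C_c^\infty(\Omega)$. It is dense in
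\[
V=\{v\in H^1_0(\Omega):\dv v=0\}\quad\text{and in}\quad H=\{v\in L^2(\Omega):(v,\nabla\phi)=0\ \ \forall\phi\in H^1(\Omega)\}.
\]
Let $\PP$ be the orthogonal projector onto $H$ and $\QQ=I-\PP$. We use
\begin{gather*}
\|v\|_\nu^2=\|v\|^2+\nu\|\nabla v\|^2,\qquad \|r\|_{V_\nu'}=\sup_{0\ne v\in V}\frac{\langle r,v\rangle}{\|v\|_\nu},\\
[v]_\nu=\|\dv v\|+\|v\|_{L^2(\Gamma)}+\nu^{1/2}|v|_{H^{1/2}(\Gamma)} .
\end{gather*}
The seminorm $\|r\|_{V'_\nu}$ vanishes on gradients and is at most $\|\PP r\|$. Constants in $\lesssim$ and $\asymp$ never depend on $\nu$ or on the number of samples.

\subsection{The stability constant}
Put
\[
Av=(\beta\cdot\nabla)v+\sigma v,\qquad L_\nu=-\nu\Delta+A,\qquad a_\nu(u,v)=\nu(\nabla u,\nabla v)+(Au,v).
\]
The formal adjoint of $A$ is $A^*=2\mu-A$. Let $M$ be the bounded matrix field with $Mu=(u\cdot\nabla)\beta+(\sigma-\dv\beta)u$. For $u\in V$ we have $(Au-Mu)_i=\sum_l\partial_l(\beta_lu_i-u_l\beta_i)$. This is the divergence of an antisymmetric matrix with entries in $H^1_0(\Omega)$, so
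\begin{equation}\label{comm}
\QQ Au=\QQ Mu,\qquad u\in V .
\end{equation}

Let $K(\nu)$ be the smallest constant such that $\|u\|\le K(\nu)\|f\|$ for all solutions of \eqref{oseen} with $g=0$. Equivalently, it is the best constant with which the $L^2$ momentum residual bounds the $L^2$ velocity error when both constraints hold exactly. The energy estimate gives $K(\nu)\lesssim1/\nu$. Let $K_0=\liminf_{\nu\to0}K(\nu)$. Since $\|v\|\le K(\nu)\|\PP L_\nu v\|$ for $v\in\mathcal V$,
\begin{equation}\label{K0}
\|v\|\le K_0\|\PP Av\|\qquad\text{for }v\in\mathcal V,\ \text{ if }K_0<\infty .
\end{equation}

\subsection{Flushing fields and standing modes}
Extend $\beta$ to a compactly supported Lipschitz field on $\R^d$, with flow $\Phi_t$. The \emph{residence time} $T\in(0,\infty]$ is the supremum of the lengths of the time intervals during which a trajectory stays in $\Omega$.

\begin{definition}\label{def}
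The field $\beta$ is \emph{flushing} if no trajectory $\{\Phi_t(x):t\in\R\}$ lies in $\overline\Omega$. A \emph{standing mode} is a field $\xi\in H$ with $\mu\xi=0$ such that, for some $\varpi\in H^1(\Omega)$,
\begin{equation}\label{mode}
(\xi,Av)=(\nabla\varpi,v)\qquad\text{for all }v\in H^1(\Omega).
\end{equation}
The space of standing modes is denoted by $\N$ or $\N(\beta)$.
\end{definition}
No boundary condition is imposed on $v$. Thus \eqref{mode} says that $\xi$, extended by zero, solves $A\xi=-\mathbf 1_\Omega\nabla\varpi$ in all of $\R^d$.

A flushing field has a weight $w\in C^\infty(\R^d)$ with
\begin{equation}\label{weight}
w\ge0,\qquad\beta\cdot\nabla w\le-2\qquad\text{on }\overline\Omega .
\end{equation}
This is classical, and we recall Sullivan's argument \cite{Su}. If no function $\beta\cdot\nabla w$ were negative on all of $\overline\Omega$, the Hahn--Banach theorem would give a probability measure $m$ on $\overline\Omega$ with $\dv(\beta m)=0$. Since $\beta$ is Lipschitz, $m$ would be invariant under $\Phi_t$, and its support would consist of complete trajectories. Scaling $w$ and adding a constant gives \eqref{weight}. Conversely, \eqref{weight} implies that $\beta$ is flushing and that $T<\infty$.

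\section{Viscosity-uniform stability}\label{s3}
\subsection{Lifting of the constraints}
We use two known facts on bounded Lipschitz domains.
\begin{itemize}
\item There is a bounded linear operator $B:L^2_0(\Omega)\to H^1_0(\Omega)$ with $\dv Bq=q$, such that $\|B\,\dv F\|\lesssim\|F\|$ whenever $F,\dv F\in L^2(\Omega)$ and $F\cdot n=0$ on $\Gamma$. See \cite[Section~III.3]{G} and \cite{GHH}.
\item If $h\in H^1(\Omega)$ is harmonic and $\partial_nh\in L^2(\Gamma)$, then the nontangential maximal function of $\nabla h$ has $L^2(\Gamma)$ norm $\lesssim\|\partial_nh\|_{L^2(\Gamma)}$. See \cite{JK,Ve}.
\end{itemize}
The first lemma removes a divergence and a boundary value by a field that is a gradient up to an error of order $\nu^{1/2}$.

\begin{lemma}\label{lift}
For $v\in H^1(\Omega)$ and $\nu\in(0,1]$ there is $z\in H^1(\Omega)$ such that $v-z\in V$,
\begin{equation}\label{l1}
\|z\|_\nu+\|L_\nu z\|_{V'_\nu}\lesssim[v]_\nu ,
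\end{equation}
and
\begin{equation}\label{l2}
|a_\nu(u,z)-(Mu,\QQ v)|\lesssim\nu^{1/2}\|\nabla u\|\,[v]_\nu\qquad\text{for all }u\in V .
\end{equation}
\end{lemma}
\begin{proof}
We have $\QQ v=\nabla\phi$ with $\Delta\phi=\dv v$ and $\partial_n\phi=v\cdot n$. Hence $\|\nabla\phi\|\lesssim[v]_\nu$. Write $\phi=\phi_0+h$, where $\phi_0$ is the Newtonian potential of $\dv v$. Then $h$ is harmonic and $\|\phi_0\|_{H^2(\Omega)}+\|\partial_nh\|_{L^2(\Gamma)}\lesssim[v]_\nu$. Let $\delta=\dist(\cdot,\Gamma)$. The trace inequality for $\nabla\phi_0$ and the maximal function bound for $\nabla h$ give
\[
\int_{\{\delta<2\nu\}}\big(|\nabla\phi_0|^2+|\nabla h|^2\big)\lesssim\nu[v]_\nu^2 .
\]
Let $\chi=\min\{1,(\delta/\nu-1)_+\}$. Caccioppoli's inequality $\|\chi\nabla^2h\|\le2\||\nabla\chi|\nabla h\|$ now yields
\[
\|(1-\chi)\nabla\phi\|+\nu\|\nabla(\chi\nabla\phi)\|\lesssim\nu^{1/2}[v]_\nu .
\]
Next, $v|_\Gamma$ has an extension $G$ with $\|G\|+\nu\|\nabla G\|\lesssim\nu^{1/2}[v]_\nu$. In a half-space it is given by the tangential Fourier multiplier $e^{-(|\zeta|+1/\nu)x_d}$, and the general case follows by localizing and flattening.

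Put $z_0=\chi\nabla\phi+G$ and $F=\nabla\phi-z_0$. Then $F\cdot n=0$, $\dv F=\dv(v-z_0)$, and $\|F\|+\nu\|\dv F\|\lesssim\nu^{1/2}[v]_\nu$. The field $z=z_0+B\,\dv F$ therefore satisfies $v-z\in V$ and
\[
\|z-\QQ v\|+\nu\|\nabla z\|\lesssim\nu^{1/2}[v]_\nu .
\]
This bounds $\|z\|_\nu$. By \eqref{comm},
\[
a_\nu(u,z)-(Mu,\QQ v)=\nu(\nabla u,\nabla z)+(Au,z-\QQ v),
\]
and \eqref{l2} follows because $\|Au\|\lesssim\|\nabla u\|$. The remaining part of \eqref{l1} follows from \eqref{l2} and the identity $a_\nu(z,u)+a_\nu(u,z)=2\nu(\nabla u,\nabla z)+2(\mu u,z)$.
\end{proof}

\subsection{A weighted estimate}
For $u\in H$ and $\phi\in H^1(\Omega)$ we have $(wu,\nabla\phi)=-(u\cdot\nabla w,\phi)$. By Rellich's theorem, the map $u\mapsto\QQ(wu)$ is therefore compact from $H$ to $L^2(\Omega)$.

\begin{lemma}\label{garding}
Under \eqref{weight}, every $u\in V$ satisfies
\begin{align}
\|u\|_\nu&\lesssim\|L_\nu u\|_{V_\nu'}+\|\QQ(wu)\|,\label{g1}\\
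\|u\|&\lesssim\|\PP Au\|+\|\QQ(wu)\|.\label{g2}
\end{align}
The constants depend only on $\Omega$, $w$ and bounds for $\|\beta\|_{W^{1,\infty}}$ and $\|\sigma\|_{L^\infty}$.
\end{lemma}
\begin{proof}
Let $F=\|L_\nu u\|_{V'_\nu}$. Testing with $u$ gives
\begin{equation}\label{energy}
\nu\|\nabla u\|^2+(\mu u,u)\le F\|u\|_\nu .
\end{equation}
Since $(Au,wu)=\int_\Omega(\mu w-\frac12\beta\cdot\nabla w)|u|^2\ge\|u\|^2$, we have
\[
\|u\|^2\le a_\nu(u,wu)+C\nu\|\nabla u\|\|u\| .
\]
Apply Lemma~\ref{lift} to $v=wu$, for which $[v]_\nu=\|u\cdot\nabla w\|\lesssim\|u\|$. Splitting $wu=(wu-z)+z$ gives
\[
\|u\|^2\lesssim F\|u\|_\nu+\nu^{1/2}\|\nabla u\|\|u\|+\|u\|\|\QQ(wu)\| .
\]
Young's inequality and \eqref{energy} prove \eqref{g1}. For \eqref{g2}, use $F\le\nu^{1/2}\|\nabla u\|+\|\PP Au\|$ and let $\nu\to0$.
\end{proof}

Standing modes need not belong to $V$, but they can be approximated from $V$.

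\begin{lemma}\label{approx}
For $\xi\in\N$ there are $\zeta_j\in V$ with $\zeta_j\to\xi$ and $A\zeta_j\to-\nabla\varpi$ in $L^2(\Omega)$. Moreover $\nabla\varpi=-\QQ M\xi$.
\end{lemma}
\begin{proof}
Take a finite smooth partition of unity near $\overline\Omega$, each member $\theta$ of which is supported in $\Omega$ or in a patch where $\Omega$ is a Lipschitz epigraph. After extension by zero, $\dv(\theta\xi)$ and $(\beta\cdot\nabla)(\theta\xi)$ belong to $L^2(\R^d)$. Convolve $\theta\xi$ with the dilates of a mollifier, supported in the inward cone of the patch when the patch meets $\Gamma$, and sum over $\theta$. This gives $\eta_j\in C_c^\infty(\Omega)$ with $\eta_j\to\xi$ and $\dv\eta_j\to0$ in $L^2$. By Friedrichs' lemma \cite{F}, the commutator of $\beta\cdot\nabla$ with the mollification tends strongly to zero on $L^2$, so $A\eta_j\to-\nabla\varpi$. Take $\zeta_j=\eta_j-B\,\dv\eta_j$. The last assertion is the limit of \eqref{comm} for $\zeta_j$.
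\end{proof}

\subsection{Stability modulo standing modes}
\begin{theorem}\label{main}
Assume \eqref{mu} and let $\beta$ be flushing. Then $\dim\N<\infty$. With $\Pi$ the $L^2$-orthogonal projector onto $\N$,
\begin{equation}\label{stab}
\|v\|_\nu\lesssim\|L_\nu v\|_{V'_\nu}+[v]_\nu+\|\Pi v\|\qquad\text{for all }v\in H^1(\Omega),\ \nu\in(0,1].
\end{equation}
If $f\in L^2(\Omega)$ is fixed, $\Pi f\ne0$ and $g=0$, the velocities $u_\nu$ of \eqref{oseen} satisfy $\|u_\nu\|\to\infty$ as $\nu\to0$. In particular, $\sup_\nu K(\nu)<\infty$ if and only if $\N=\{0\}$.
\end{theorem}
\begin{proof}
Lemma~\ref{approx} and \eqref{g2} give $\|\xi\|\lesssim\|\QQ(w\xi)\|$ on $\N$. By compactness, $\dim\N<\infty$.

By \eqref{l1} it suffices to prove \eqref{stab} on $V$. Suppose it fails there. Then there are $\nu_j\in(0,1]$ and $u_j\in V$ with
\[
\|u_j\|_{\nu_j}=1,\qquad\|L_{\nu_j}u_j\|_{V'_{\nu_j}}+\|\Pi u_j\|\to0 .
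\]
Pass to a subsequence with weak limit $\xi\in H$. Then $\Pi\xi=0$, and $\xi\ne0$ by \eqref{g1} and compactness. By \eqref{energy}, $\nu_j^{1/2}\|\nabla u_j\|\to0$ and $\mu\xi=0$.

Fix $v\in H^1(\Omega)$ and let $z_j$ be given by Lemma~\ref{lift} for $\nu_j$. The fields $v-z_j\in V$ are bounded in $\|\cdot\|_{\nu_j}$, so by \eqref{l2}
\[
a_{\nu_j}(u_j,v)=a_{\nu_j}(u_j,z_j)+o(1)\to(M\xi,\QQ v).
\]
Also $a_{\nu_j}(u_j,v)=(u_j,A^*v)+o(1)\to-(\xi,Av)$. Thus \eqref{mode} holds with $\nabla\varpi=-\QQ M\xi$. Hence $\xi=\Pi\xi=0$, a contradiction.

Finally, suppose that $u_\nu$ stays bounded in $L^2$ along a sequence $\nu\to0$. A weak limit $u\in H$ satisfies $(u,A^*\zeta)=(f,\zeta)$ for $\zeta\in\mathcal V$, and hence for $\zeta\in V$. For $\xi\in\N$, the approximants of Lemma~\ref{approx} satisfy $A^*\zeta_j\to\nabla\varpi$. Therefore $(f,\xi)=(u,\nabla\varpi)=0$, and $\Pi f=0$.
\end{proof}

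\section{Characterization of the robust convection fields}\label{s4}
In this section $\sigma=0$. Let $\mathcal S$ be the set of fields that are smooth and solenoidal in some neighborhood of $\overline\Omega$, with the $C^1(\overline\Omega)$ topology. We call $\beta\in\mathcal S$ \emph{robust} if $\sup_\nu K(\nu)<\infty$ holds for each field in some neighborhood of $\beta$ in $\mathcal S$.

\subsection{Wave packets and trapped streamlines}
Let $\varphi$ be smooth on an open set $O$, with $k=\nabla\varphi\ne0$ and $\beta\cdot k=0$. For a vector amplitude $a\in C_c^\infty(O)$ with $a\cdot k=0$, define the solenoidal field
\begin{equation}\label{packet}
W_\lambda[a]=\lambda^{-1}\sum_l\partial_l\Big(\frac{k_la-a_lk}{|k|^2}\sin\lambda\varphi\Big)=a\cos\lambda\varphi+\lambda^{-1}a^\sharp\sin\lambda\varphi .
\end{equation}
Here $a^\sharp$ is smooth and independent of $\lambda$, and $a^\sharp\cdot k=-\dv a$ because $\nabla k$ is symmetric. Decompose $(\beta\cdot\nabla)a=Da+ck$ with $Da\cdot k=0$. With $a^\flat=(\beta\cdot\nabla)a^\sharp-\nabla c$,
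\begin{equation}\label{Apacket}
AW_\lambda[a]=Da\,\cos\lambda\varphi+\lambda^{-1}a^\flat\sin\lambda\varphi+\nabla(\lambda^{-1}c\sin\lambda\varphi).
\end{equation}
If $O\subset\Omega$ and $K_0<\infty$, inserting $W_\lambda[a]$ in \eqref{K0} and letting $\lambda\to\infty$ gives
\begin{equation}\label{amp}
\|a\|\le K_0\|Da\| .
\end{equation}

Every compact injective arc of a streamline has a \emph{flow box}, that is, a neighborhood with coordinates $(t,y)\in\R\times\R^{d-1}$ in which $\beta\cdot\nabla=\partial_t$. The volume element is $J(y)\,dt\,dy$, since $\dv\beta=0$. In a flow box we may take $\varphi=y_i$. The equation $Da_0=0$ is then the linear ODE $\partial_ta_0=-(a_0\cdot\partial_tk)k/|k|^2$, which preserves $a_0\cdot k=0$ and $|a_0|$. We call its smooth unit solutions \emph{polarizations}.

\begin{theorem}\label{trap}
Every $\beta\in\mathcal S$ satisfies $K_0\ge T/\pi$. In particular, $K(\nu)\to\infty$ if a complete streamline lies in $\Omega$.
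\end{theorem}
\begin{proof}
Assume $K_0<\infty$ and fix $0<\tau<T$. The set $E$ of points $x$ with $\Phi_t(x)\in\Omega$ for $0\le t\le\tau$ is open and nonempty.

Suppose one of these arcs is injective. In its flow box take $a=\theta(t)\eta(y)a_0$ with a polarization $a_0$. Then \eqref{amp} reads $\|\theta\|_{L^2(0,\tau)}\le K_0\|\theta'\|_{L^2(0,\tau)}$ for all $\theta\in C_c^\infty(0,\tau)$. Hence $K_0\ge\tau/\pi$, as required.

It remains to exclude the case that every point of $E$ is stationary or has period at most $\tau$. By \eqref{K0}, $\beta$ does not vanish on an open set. On a ball in $E$ where $\beta\ne0$, the minimal period is lower semicontinuous, so it has a point of continuity $x_0$. For points of a small transversal disc through $x_0$, the first return time is the only return time close to the period of $x_0$. It therefore equals their period, and the return map is the identity. Thus a neighborhood $O\subset\Omega$ of the orbit of $x_0$ is fibered by closed streamlines, labeled by $y$ in a disc of $\R^{d-1}$. Put $\varphi=\omega\cdot y$ with $|\omega|=1$, and $e=\beta/|\beta|$.

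If $d=2$, then $a=\eta(y)e$ satisfies $Da=0$, contrary to \eqref{amp}. If $d=3$, put $e'=k\times e/|k|$ and $\varkappa=e'\cdot(\beta\cdot\nabla)e$. Then $De=\varkappa e'$ and $De'=-\varkappa e$. The integral $\oint\varkappa\,dt$ over the central orbit is a continuous odd function of $\omega\in S^1$, so it vanishes for some $\omega$. For this $\omega$ there is a smooth real function $\alpha$ on $O$ with $\beta\cdot\nabla\alpha=-\varkappa$ on the central orbit. The amplitude $a=\eta(y)(e\cos\alpha+e'\sin\alpha)$ satisfies $|Da|=|\beta\cdot\nabla\alpha+\varkappa|\,|a|$. Shrinking the support of $\eta$ contradicts \eqref{amp}.
\end{proof}

\subsection{The characterization}
\begin{lemma}\label{usc}
Let $\beta\in\mathcal S$ be flushing. Let $\beta_j\in\mathcal S$ be bounded in $C^1(\overline\Omega)$ and converge uniformly to $\beta$. Then $\beta_j$ is flushing for large $j$. Every bounded sequence $\xi_j\in\N(\beta_j)$ has a subsequence that converges strongly in $L^2$ to an element of $\N(\beta)$.
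\end{lemma}
\begin{proof}
For large $j$ the weight $2w$ satisfies \eqref{weight} for $\beta_j$. By Lemma~\ref{approx} the gradients $\nabla\varpi_j$ are bounded. Passing to the limit in \eqref{mode} along a subsequence, we find that the weak limit $\xi$ lies in $\N(\beta)$. Let $\zeta\in V$. Applying \eqref{g2} for $\beta_j$ to the approximants of $\xi_j$ minus $\zeta$ gives
\[
\|\xi_j-\zeta\|\lesssim\|\PP(\beta_j\cdot\nabla)\zeta\|+\|\QQ(w(\xi_j-\zeta))\| .
\]
By compactness, $\limsup_j\|\xi_j-\zeta\|\lesssim\|\PP A\zeta\|+\|\xi-\zeta\|$. Now let $\zeta$ run through the approximants of $\xi$.
\end{proof}

\begin{theorem}\label{char}
Let $\Omega\subset\R^d$, $d=2,3$, be a bounded Lipschitz domain.
\begin{itemize}
\item[(i)] A field $\beta\in\mathcal S$ is robust if and only if it is flushing and $\N(\beta)=\{0\}$.
\item[(ii)] If $\Gamma$ is $C^\infty$ outside a closed set of zero surface measure, the robust fields form an open dense subset of the flushing fields in $\mathcal S$.
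\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{usc}, the two conditions in (i) together define an open subset of $\mathcal S$. By Theorem~\ref{main} they are therefore sufficient.

Suppose that $\beta$ is not flushing. Let $\Psi_\varepsilon$ be the flow of a smooth field that is uniformly transversal to $\Gamma$ and points inward, so that $\Psi_\varepsilon(\overline\Omega)\subset\Omega$ for small $\varepsilon>0$. The Piola transforms, defined by
\[
\beta_\varepsilon\circ\Psi_\varepsilon=(\det\nabla\Psi_\varepsilon)^{-1}(\nabla\Psi_\varepsilon)\beta ,
\]
belong to $\mathcal S$ and converge to $\beta$. Up to a change of time, their streamlines are the images of those of $\beta$. Hence $\beta_\varepsilon$ has a complete streamline in $\Omega$, and by Theorem~\ref{trap} the field $\beta$ is not robust. A robust field is therefore flushing, and then $\N=\{0\}$ by Theorem~\ref{main}. This proves (i). Part (ii) is proved in Appendix~\ref{app}.
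\end{proof}

\section{Viscosity-robust CPINN formulations}\label{s5}
As in \cite{BDPS,MK}, we now take $\Omega=(0,1)^d$. Throughout this section \eqref{mu} holds, $\beta$ is flushing and $\N=\{0\}$.

\subsection{Primal and pressure-robust loss functionals}
Let $\gamma\in(1,2]$ if $d=2$ and $\gamma\in[6/5,2]$ if $d=3$, so that $L^\gamma(\Omega)\subset H^{-1}(\Omega)$. With $R(v)=L_\nu v-f$, define
\begin{align*}
\mathcal C_\nu(v)&=\|\dv v\|^2+\|v-g\|^2_{L^2(\Gamma)}+\nu|v-g|^2_{H^{1/2}(\Gamma)},\\
\LL_\nu(v,q)&=\|R(v)+\nabla q\|^2+\mathcal C_\nu(v),\\
\LL^{\rm PR}_\nu(v)&=\|\nabla\times R(v)\|^2_{L^\gamma(\Omega)}+\mathcal C_\nu(v).
\end{align*}
The curl term is the one sampled in \cite{MK}. The boundary seminorm now carries the weight $\nu$. For divergence-free architectures the first term of $\mathcal C_\nu$ vanishes.

\begin{theorem}\label{loss}
Let $(u,p)$ solve \eqref{oseen}. For all $\nu\in(0,1]$, $v\in H^1(\Omega)$ and $q\in L^2_0(\Omega)$,
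\begin{gather*}
\|u-v\|_\nu^2+\|p-q\|^2\lesssim\LL_\nu(v,q),\\
\|u-v\|_\nu^2\lesssim\LL^{\rm PR}_\nu(v),\qquad\|p-q\|^2\lesssim\LL^{\rm PR}_\nu(v)+\|R(v)+\nabla q\|^2_{H^{-1}(\Omega)} .
\end{gather*}
\end{theorem}
\begin{proof}
Since $L_\nu(v-u)=R(v)+\nabla p$, Theorem~\ref{main} gives $\|u-v\|_\nu^2\lesssim\|R(v)\|_{V'_\nu}^2+\mathcal C_\nu(v)$. Clearly $\|R(v)\|_{V'_\nu}\le\|R(v)+\nabla q\|$. On the cube, each $\zeta\in\mathcal V$ is the curl of some $\psi\in C_c^\infty(\Omega)$ with $\|\psi\|_{H^1}\lesssim\|\zeta\|$ \cite{CM}. Hence also
\[
\|R(v)\|_{V'_\nu}\lesssim\|\nabla\times R(v)\|_{H^{-1}}\lesssim\|\nabla\times R(v)\|_{L^\gamma}.
\]
This proves both velocity bounds. For the pressure,
\[
\|p-q\|\lesssim\|\nabla(q-p)\|_{H^{-1}}\le\|R(v)+\nabla q\|_{H^{-1}}+\|L_\nu(v-u)\|_{H^{-1}},
\]
and integration by parts bounds the last term by $C\|u-v\|_\nu$.
\end{proof}

\begin{remark}
The first estimate implies $\sup_\nu K(\nu)<\infty$. By Theorem~\ref{char}, our hypotheses are thus necessary for it to hold in a neighborhood of a field in $\mathcal S$. If $\beta$ is flushing but $\N\ne\{0\}$, the same proof works once $\|\Pi(u-v)\|^2$ is added to the losses. This takes $\dim\N$ scalar measurements of $u$, with functionals that do not depend on $\nu$.
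\end{remark}

\subsection{Discrete residual control}
Let $\B=B^s_{2\infty}(\Omega)$ and $\overline\B=B^{\bar s}_{2\infty}(\Omega)$ be Besov spaces with $s,\bar s>d/2$. Let $\{x_i\}_{i\le\tilde m}\subset\overline\Omega$ and $\{z_j\}_{j\le\bar m}\subset\Gamma$ be the uniform dyadic grids of \cite{BDPS}, of a fixed order greater than $\max\{s,\bar s\}$. Put
\[
\|\psi\|_{\gamma,*}^\gamma=\frac1{\tilde m}\sum_i|\psi(x_i)|^\gamma,\quad
\|\psi\|_{\Gamma,*}^2=\frac1{\bar m}\sum_j|\psi(z_j)|^2,\quad
|\psi|_{\Gamma,*}^2=\frac1{\bar m^2}\sum_{i\ne j}\frac{|\psi(z_i)-\psi(z_j)|^2}{|z_i-z_j|^d}.
\]
Replacing each norm in the losses by its sampled version defines $\LL^*_\nu$ and $\LL_\nu^{{\rm PR},*}$. Set
\begin{gather*}
\mathfrak R_\nu=\tilde m^{-\frac sd}+\bar m^{-\frac{\bar s-1/2}{d-1}}+\nu^{1/2}\,\bar m^{-\frac{\bar s-1}{d-1}},\\
\Lambda(r,v)=\|r\|_\B+\|\dv v\|_\B+\|v-g\|_{\operatorname{Tr}\overline\B}.
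\end{gather*}

\begin{theorem}\label{discrete}
For $v$ and $q$ as in Theorem~\ref{loss} for which the corresponding $\Lambda$ is finite,
\begin{align*}
\|u-v\|_\nu+\|p-q\|&\lesssim\LL^*_\nu(v,q)^{1/2}+\Lambda(R(v)+\nabla q,v)\,\mathfrak R_\nu,\\
\|u-v\|_\nu&\lesssim\LL_\nu^{{\rm PR},*}(v)^{1/2}+\Lambda(\nabla\times R(v),v)\,\mathfrak R_\nu .
\end{align*}
\end{theorem}
\begin{proof}
By \cite[Lemma~6.1 and Theorem~6.4]{BDPS}, for $1\le\gamma\le2$,
\begin{align*}
\|\psi\|_{L^\gamma(\Omega)}&\lesssim\|\psi\|_{\gamma,*}+\tilde m^{-s/d}\|\psi\|_\B,\\
\|\psi\|_{H^{1/2}(\Gamma)}&\lesssim\|\psi\|_{\Gamma,*}+|\psi|_{\Gamma,*}+\bar m^{-(\bar s-1)/(d-1)}\|\psi\|_{\operatorname{Tr}\overline\B}.
\end{align*}
Let $I$ be the continuous piecewise polynomial interpolant of \cite{BDPS} on the grid of width $h\asymp\bar m^{-1/(d-1)}$ whose boundary nodes are the $z_j$. It satisfies $\|\psi-I\psi\|+h\|\psi-I\psi\|_{H^1}\lesssim h^{\bar s}\|\psi\|_{\overline\B}$ and $\|I\psi\|_{L^2(\Gamma)}\lesssim\|\psi\|_{\Gamma,*}$. The multiplicative trace inequality then gives
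\[
\|\psi\|_{L^2(\Gamma)}\lesssim\|\psi\|_{\Gamma,*}+h^{\bar s-1/2}\|\psi\|_{\operatorname{Tr}\overline\B}.
\]
Insert these three inequalities in Theorem~\ref{loss}.
\end{proof}
The factor $\Lambda$ involves only residuals and vanishes at the exact solution. The bound therefore does not require the collocation points to resolve the boundary layers of $u$.

\subsection{Optimal recovery}
Let $f$ range over the unit ball of $\B$, and $g$ over the zero-flux traces of the unit ball of $\overline\B$. Let $R^*_\nu(\tilde m,\bar m)$ be the infimum of the worst-case error $\|u-\hat u\|_\nu+\|p-\hat p\|$. The infimum is over all choices of $\tilde m$ sites for $f$ and $\bar m$ sites for $g$, and over all maps from the sampled values to $(\hat u,\hat p)$.

\begin{theorem}\label{OR}
$R^*_\nu(\tilde m,\bar m)\asymp\mathfrak R_\nu$, uniformly for $\nu\in(0,1]$ and $\tilde m,\bar m\ge1$.
\end{theorem}
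\begin{proof}
\textbf{Upper bound.} Take the largest grids within the budgets, and return the solution for any admissible data that match the samples. It has $\LL_\nu^*=0$ and $\Lambda\le4$, so Theorem~\ref{discrete} applies. If a budget admits no grid, return zero and use Theorem~\ref{loss}.

\textbf{Lower bound.} The classes are symmetric, so it suffices to find admissible data that vanish at given sites and have a large velocity. Fix a smooth $\eta\ge0$ with compact support in $\{|x|<1/2\}$ and $\eta(0)>0$. A sum of $N$ disjointly supported translates of $\eta(\cdot/h)$ has $B^t_{2\infty}$ norm $\lesssim h^{-t}(Nh^d)^{1/2}$.

Fix $\zeta\in\mathcal V$ equal to $e_1$ on an interior cube. Divide that cube into cells of width $h\asymp\tilde m^{-1/d}$, at least half of which contain no site. Let $g=0$, and let $f$ be $ch^se_1$ times the sum of the bumps in these cells. Then
\[
h^s\lesssim(f,\zeta)=(u,-\nu\Delta\zeta+A^*\zeta)\lesssim\|u\| .
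\]
Next divide $(0,1)^{d-1}$ into cells $Q$ of width $h\asymp\bar m^{-1/(d-1)}$, such that $\{0,1\}\times Q$ contains no site for at least half of them. Center bumps at the midpoints of $\{0\}\times Q$ and $\{1\}\times Q$ for these $Q$. Let $f=0$, and let $g$ be the trace of $ch^{\bar s-1/2}e_1$ times their sum. The fluxes cancel, so $g$ is admissible for small $c$. We have
\[
\|u\|\ge(u,e_1)=\int_\Gamma x_1\,g\cdot n\gtrsim h^{\bar s-1/2}.
\]
Each cell contributes $\gtrsim h^{2\bar s-1}h^{d-2}$ to $|g|^2_{H^{1/2}(\Gamma)}$. Hence $\|u\|_\nu\gtrsim\nu^{1/2}|g|_{H^{1/2}(\Gamma)}\gtrsim\nu^{1/2}h^{\bar s-1}$.
\end{proof}

\section{Examples}\label{s6}
In the three examples $\sigma=\dv\beta=0$, and $K(\nu)$ has order $1$, $\nu^{-1}$ and $\nu^{-1/3}$, respectively.

\subsection{Example 1: slowly varying fields}
\begin{proposition}
If $\beta$ is flushing and $T\|\nabla\beta\|_{L^\infty}<\pi$, then $\N=\{0\}$.
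\end{proposition}
\begin{proof}
Let $I(x)$ be the maximal time interval about $0$ on which $\Phi_t(x)\in\Omega$. The flow preserves volume in $\Omega$, so for $F\ge0$
\[
\int_\Omega F=\int_\Omega\frac1{|I(x)|}\int_{I(x)}F(\Phi_t(x))\,dt\,dx .
\]
Wirtinger's inequality on each $I(x)$ gives $\|\zeta\|\le(T/\pi)\|A\zeta\|$ on $\mathcal V$, and hence on $V$. By Lemma~\ref{approx}, every $\xi\in\N$ satisfies $\|\xi\|\le(T/\pi)\|M\xi\|\le(T/\pi)\|\nabla\beta\|_{L^\infty}\|\xi\|$.
\end{proof}
Thus the classical Oseen system, with constant $\beta\ne0$, is uniformly stable on every bounded Lipschitz domain. Section~\ref{s5} applies in particular to the no-flow test of \cite{MK}, where $\beta=(1,1)$ and $\sigma=0$, at every viscosity $\nu\le1$.

\subsection{Example 2: a flushing field with a standing mode}
\begin{theorem}\label{annulus}
There are a planar annulus $\Omega$, a flushing field $\beta\in\mathcal S$, and $\xi,\varpi\in C^\infty(\overline\Omega)$ with $0\ne\xi\in V$ and $(\beta\cdot\nabla)\xi+\nabla\varpi=0$. For this field $K(\nu)\asymp1/\nu$.
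\end{theorem}
\begin{proof}
Choose a smooth regular curve in $\mathbb C$ that runs along the real axis from $1$ to $2$, makes a loop in $\{|Z|>1\}$, and returns along the real axis from $2$ to $1$. Parametrize it by $Z(x)$, $0\le x\le\ell$, so that
\[
|Z'|^2=2(|Z|^2-1).
\]
On the two real segments $Z=\cosh(\sqrt2x)$ and $Z=\cosh(\sqrt2(\ell-x))$. Hence $\ell$ is finite, $Z$ is smooth, and $Z=1$, $Z'=0$ at both ends. Differentiation shows that $Z''-2Z$ is orthogonal to $Z'$. Therefore
\[
Z''+iSZ'=2Z
\]
for a real function $S\in C_c^\infty(0,\ell)$.

Let $\Omega=\{1<r<e^\ell\}$, with polar coordinates $(r,\vartheta)$ and $x=\log r$. With $a=(1-Z)/2$, define
\begin{gather*}
\beta=r^{-1}\big(e_r+S(x)e_\vartheta\big),\\
\xi=\operatorname{Re}\big[(a\,e_r+i(a+a')e_\vartheta)e^{i\vartheta}\big],\qquad
\varpi=r^{-1}\operatorname{Re}\big[(1-2a-a')e^{i\vartheta}\big].
\end{gather*}
The field $\beta$ is solenoidal, and it is flushing because $\beta\cdot\nabla r^2=2$. The field $\xi$ is solenoidal and nonzero. It vanishes on $\Gamma$ because $a=a'=0$ at both ends. Now $r^2\beta\cdot\nabla=\partial_x+S\partial_\vartheta$, $\partial_\vartheta e_r=e_\vartheta$ and $\partial_\vartheta e_\vartheta=-e_r$. Thus
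\begin{align*}
r^2(\beta\cdot\nabla)\xi&=\operatorname{Re}\big[\big((a'-iSa')e_r+i(a'+a''+iSa')e_\vartheta\big)e^{i\vartheta}\big],\\
r^2\nabla\varpi&=\operatorname{Re}\big[\big((2a-1-a'-a'')e_r+i(1-2a-a')e_\vartheta\big)e^{i\vartheta}\big].
\end{align*}
The sum vanishes, since $a''+iSa'+1-2a=-\frac12(Z''+iSZ'-2Z)=0$. Hence $\xi$ is the velocity for the force $-\nu\Delta\xi$, and $K(\nu)\gtrsim1/\nu$.
\end{proof}
For any data, the pair $(u+\xi,p+\varpi)$ satisfies both constraints exactly. Its residual is $O(\nu)$ in every $C^k$ norm, while its velocity error is $\|\xi\|$. So no fixed norm of the residual, or of its curl, controls the error uniformly in $\nu$. The scalar equation with the same $\beta$ is uniformly stable by \eqref{weight}.

\subsection{Example 3: ducts with no-slip walls}
Let $\Omega=(0,\ell)\times\Sigma$ with a bounded Lipschitz domain $\Sigma\subset\R^{d-1}$, and write $x=(x_1,x')$. Let $\beta=U(x')e_1$ with $U\ge0$ Lipschitz, and put $\|v\|_U^2=\nu\|\nabla v\|^2+(Uv,v)$.

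\begin{theorem}\label{duct}
With a constant $C$ that depends only on $\Omega$,
\[
\|u\|_U\le C\sup_{0\ne v\in V}\frac{a_\nu(u,v)}{\|v\|_U}\qquad\text{for all }u\in V .
\]
If $U\asymp\dist(\cdot,\partial\Sigma)$, as for Poiseuille flow in a channel or a smooth pipe, then $K(\nu)\asymp\nu^{-1/3}$.
\end{theorem}
\begin{proof}
By density we may take $u=(u_1,u')\in\mathcal V$. Denote the supremum by $F$. Equip $H^1_0(\Sigma)^{d-1}$ with the product
\[
b(\eta,\zeta)=\int_\Sigma\big(\nu\nabla'\eta:\nabla'\zeta+U\eta\cdot\zeta\big),
\]
and let $P$ be the $b$-orthogonal projector whose kernel consists of the solenoidal fields. Put $z(x_1)=P\int_0^{x_1}u'(t,\cdot)\,dt$. Both $z$ and the integral have divergence $-u_1$ in $x'$. At $x_1=\ell$ the integral is therefore solenoidal, so $z(\ell)=0$. It follows that
\[
v=(\ell-x_1)u-(0,z)\in V .
\]
Since $P$ is a contraction for $b$ and $\partial_1z=Pu'$, Poincar\'e's inequality gives $\|v\|_U\le C\|u\|_U$. Integration by parts in $x_1$ gives $(Au,v)=\frac12(Uu,u)+(Uu',Pu')$. On each cross-section,
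\[
\int_\Sigma Uu'\cdot Pu'=b(Pu',Pu')-\nu\int_\Sigma\nabla'u':\nabla'Pu'\ge-\frac\nu4\int_\Sigma|\nabla'u'|^2 .
\]
Consequently
\[
\tfrac12(Uu,u)\le CF\|u\|_U+C\nu^{1/2}\|\nabla u\|\|u\|_U .
\]
Together with $\nu\|\nabla u\|^2=a_\nu(u,u)\le F\|u\|_U$, this proves the first claim.

Let $U\asymp\dist(\cdot,\partial\Sigma)$ and $\varepsilon=\nu^{1/3}$. For $v\in V$, Poincar\'e's inequality within distance $\varepsilon$ of the wall gives
\[
\|v\|^2\lesssim\varepsilon^2\|\nabla v\|^2+\varepsilon^{-1}(Uv,v)=\varepsilon^{-1}\|v\|_U^2 .
\]
Hence $K(\nu)\lesssim\varepsilon^{-1}$. For the converse it suffices to treat small $\nu$. Choose $x'_0\in\Sigma$ at distance $2\varepsilon$ from $\partial\Sigma$. Let $\psi=\theta(x_1)\eta((x'-x_0')/\varepsilon)$, where $\theta$ and $\eta$ are fixed bumps in $(0,\ell)$ and in the unit ball. Then $v=(\partial_2\psi)e_1-(\partial_1\psi)e_2\in\mathcal V$ satisfies $\|L_\nu v\|\lesssim(\nu\varepsilon^{-2}+\varepsilon)\|v\|=2\varepsilon\|v\|$.
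\end{proof}

\section{Conclusion}
Without a reaction term, robust control of the Oseen velocity by its residual is equivalent to flushing together with the absence of standing modes. Standing modes do occur, but on piecewise smooth domains an arbitrarily small perturbation of the flow removes them. Under the two conditions, the primal and pressure-robust losses bound the error uniformly in the viscosity, and the bound for the sampled primal loss has the optimal recovery rate. These results concern the loss and the sampling; they do not address network size or training. The growth rate of $K(\nu)$ for general flows with stagnation points or recirculation remains open.

\appendix
\section{Proof of Theorem~\ref{char}(ii)}\label{app}
Openness is part of the definition of robustness. Let $\beta\in\mathcal S$ be flushing. If $d=2$, first add a small constant vector to $\beta$ so that its tangential component is nonzero almost everywhere on $\Gamma$. Almost every vector does this, by Fubini's theorem. It now suffices to prove the following: if $\N(\beta)\ne\{0\}$, then $\dim\N$ can be lowered by an arbitrarily $C^1$-small perturbation in $\mathcal V$. Finitely many repetitions then give $\N=\{0\}$.

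\textbf{Step 1: flow boxes.} Let $\Gamma_0$ be the smooth part of $\Gamma$, and let $\Gamma_1=(\Gamma\setminus\Gamma_0)\cup\{\beta\cdot n=0\}$. The Lipschitz map $(x,t)\mapsto\Phi_t(x)$ on $\Gamma\times[-T,T]$ has zero Jacobian almost everywhere on $\Gamma_1\times[-T,T]$. By the area formula, almost every point of $\Omega$ lies on a streamline that enters and leaves transversally through $\Gamma_0$. Such an arc is injective, because $\beta$ is flushing. It has a flow box $O$, reaching slightly beyond $\Gamma$ at both ends, with
\[
O\cap\Omega=\{0<t<\tau(y)\},\qquad\tau\text{ smooth}.
\]
In $O$, the zero extension of $\xi\in\N(\beta)$ solves $\partial_t\xi=-\mathbf 1_\Omega\nabla\varpi$. Hence, in $O\cap\Omega$,
\begin{equation}\label{rep}
\xi(t,y)=-\int_0^t\nabla\varpi\,dt'=\int_t^{\tau(y)}\nabla\varpi\,dt' .
\end{equation}

\textbf{Step 2: a nonzero functional on $\N(\beta)$.} In such a box take $\varphi=y_i$, a polarization $a_0$, a bump $\eta(y)$ and $\theta\in C_c^\infty(O\cap\Omega)$. Let $a=\eta a_0$, cut off in $t$ outside $\overline\Omega$, so that $Da=0$ in $\Omega$. For $\xi\in\N(\beta)$ put
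\[
\Theta(\xi)=(\xi,A(\theta a))=(\nabla\varpi,\theta a).
\]
We claim that for $\xi\ne0$ some such choice gives $\Theta(\xi)\ne0$. Otherwise $a_0\cdot\nabla\varpi=0$ in every box, for every polarization.

If $d=3$, the polarizations for $y_1$ and $y_2$ span $(\nabla y_1)^\perp+(\nabla y_2)^\perp=\R^3$. Thus $\nabla\varpi=0$.

If $d=2$, then $a_0=\pm\beta/|\beta|$, so $\varpi=\varpi(y)$ in the box. By \eqref{rep}, $\xi=-\varpi'(y)Y$ with the smooth field $Y=\int_0^t\nabla y\,dt'$. The equation $\dv\xi=0$ becomes
\[
\partial_t(J\varpi'\,Y\cdot\nabla t)+\partial_y(J\varpi'\,Y\cdot\nabla y)=0 .
\]
The left side is continuous in $t$ with values in the distributions in $y$. At $t=0$ we have $Y=0$, so $J\varpi'\,\nabla y\cdot\nabla t=0$ there. On this part of $\Gamma$, $\nabla t$ is normal to $\Gamma$ and $\nabla y$ is orthogonal to $\beta$. By our initial choice of $\beta$, $\nabla y\cdot\nabla t\ne0$ almost everywhere. Again $\nabla\varpi=0$.

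In both cases \eqref{rep} gives $\xi=0$, which proves the claim. Fix a choice for which $\Theta$ is not identically zero on $\N(\beta)$.

\textbf{Step 3: the perturbation.} Let $b=\theta\beta$, so that $b\cdot k=0$. For fixed $\varepsilon>0$ and $\lambda\ge1$ put
\[
\beta_\lambda=\beta+\varepsilon\lambda^{-1}W_\lambda[b].
\]
Then $\beta_\lambda-\beta\in\mathcal V$ has fixed compact support and $C^1$ norm $O(\varepsilon)$, and it tends to zero uniformly as $\lambda\to\infty$. We claim that if $\xi_\lambda\in\N(\beta_\lambda)$ and $\xi_\lambda\to\xi\in\N(\beta)$ in $L^2$ along a sequence $\lambda\to\infty$, then $\Theta(\xi)=0$.

Test \eqref{mode} for $\beta_\lambda$ with $v=W_\lambda[a]$. By Lemma~\ref{approx},
\begin{equation}\label{test}
\lambda(\xi_\lambda,Av)+\varepsilon\big(\xi_\lambda,(W_\lambda[b]\cdot\nabla)v\big)=-\lambda\big((\xi_\lambda\cdot\nabla)\beta_\lambda,\QQ v\big).
\end{equation}
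By \eqref{Apacket} and $\xi_\lambda\in H$, the first term equals $(\xi_\lambda,a^\flat\sin\lambda\varphi)$, which tends to zero. From \eqref{packet}, $b\cdot k=0$ and $b^\sharp\cdot k=-\dv b$, we obtain
\[
(W_\lambda[b]\cdot\nabla)v=(b\cdot\nabla)a\,\cos^2\lambda\varphi+(\dv b)\,a\,\sin^2\lambda\varphi+O(\lambda^{-1}).
\]
This converges weakly in $L^2$ to $\frac12A(\theta a)$. The second term of \eqref{test} therefore tends to $\frac\varepsilon2\Theta(\xi)$.

It remains to show that the right side tends to zero. Write $\QQ v=\nabla h$, where $h$ is harmonic with mean zero and $\partial_nh=v\cdot n$. The function $v\cdot n$ is supported in a fixed compact subset $\Gamma_a$ of the two ends of the box. There $\Gamma$ is smooth and $\varphi|_\Gamma$ has no critical point. Integrating by parts twice and interpolating with the $L^2$ bound shows that $v\cdot n$ has $H^{-3/2}$ norm $O(\lambda^{-3/2})$. Let $\phi$ be the mean-zero solution of $-\Delta\phi=h$, $\partial_n\phi=0$. By local elliptic regularity, its trace near $\Gamma_a$ has $H^{3/2}$ norm $\lesssim\|h\|$. Hence
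\[
\|h\|^2=\int_\Gamma\phi\,v\cdot n\lesssim\lambda^{-3/2}\|h\| .
\]
Let $\rho=\dist(\cdot,\Gamma_a)$. Testing the equation for $h$ with $\rho^2h$ produces no boundary term, so $\|\rho\nabla h\|\le2\|h\|\lesssim\lambda^{-3/2}$.

Near $\Gamma_a$ we have $\beta_\lambda=\beta$ and $\rho\gtrsim\min\{t,\tau(y)-t\}$. Near each end, $\xi_\lambda$ satisfies the corresponding formula in \eqref{rep}. Hardy's inequality in $t$ and Lemma~\ref{approx} give $\|\xi_\lambda/\rho\|\lesssim\|\xi_\lambda\|+\|\nabla\varpi_\lambda\|\lesssim1$. The right side of \eqref{test} is thus bounded by $C\lambda\|\xi_\lambda/\rho\|\|\rho\nabla h\|=O(\lambda^{-1/2})$. This proves $\Theta(\xi)=0$.

\textbf{Step 4: the dimension drops.} Let $N=\dim\N(\beta)$, and suppose that $\dim\N(\beta_\lambda)\ge N$ along a sequence $\lambda\to\infty$. Choose $N$ orthonormal elements in each of these spaces. By Lemma~\ref{usc}, a subsequence converges to an orthonormal basis of $\N(\beta)$. By Step~3, $\Theta$ vanishes on this basis, contrary to Step~2. Hence $\dim\N(\beta_\lambda)<N$ for large $\lambda$. Since $\varepsilon$ was arbitrary, the proof is complete.\qed

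\begin{thebibliography}{99}
\bibitem{AAJ} M. Afzal, N. Ahmed, V. John, \emph{A robust a posteriori error estimator for the Oseen problem}, arXiv:2604.23453 (2026).
\bibitem{ABBGLM} N. Ahmed, G. R. Barrenechea, E. Burman, J. Guzm\'an, A. Linke, C. Merdon, \emph{A pressure-robust discretization of Oseen's equation using stabilization in the vorticity equation}, SIAM J. Numer. Anal. 59 (2021).
\bibitem{AM} B. Ayuso, L. D. Marini, \emph{Discontinuous Galerkin methods for advection-diffusion-reaction problems}, SIAM J. Numer. Anal. 47 (2009).
\bibitem{BBG} G. Barrenechea, E. Burman, J. Guzm\'an, \emph{Well-posedness and $H(\mathrm{div})$-conforming finite element approximation of a linearised model for inviscid incompressible flow}, Math. Models Methods Appl. Sci. 30 (2020).
\bibitem{BDPS} A. Bonito, R. DeVore, G. Petrova, J. W. Siegel, \emph{Convergence and error control of consistent PINNs for elliptic PDEs}, arXiv:2406.09217 (2024).
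\bibitem{CM} M. Costabel, A. McIntosh, \emph{On Bogovski\u{\i} and regularized Poincar\'e integral operators for de Rham complexes on Lipschitz domains}, Math. Z. 265 (2010).
\bibitem{DEF} A. Devinatz, R. Ellis, A. Friedman, \emph{The asymptotic behavior of the first real eigenvalue of second order elliptic operators with a small parameter in the highest derivatives, II}, Indiana Univ. Math. J. 23 (1974).
\bibitem{FV} S. Friedlander, M. M. Vishik, \emph{Instability criteria for the flow of an inviscid incompressible fluid}, Phys. Rev. Lett. 66 (1991).
\bibitem{F} K. O. Friedrichs, \emph{The identity of weak and strong extensions of differential operators}, Trans. Amer. Math. Soc. 55 (1944).
\bibitem{G} G. P. Galdi, \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations: Steady-State Problems}, 2nd ed., Springer, 2011.
\bibitem{GHH} M. Gei{\ss}ert, H. Heck, M. Hieber, \emph{On the equation $\operatorname{div}u=g$ and Bogovski\u{\i}'s operator in Sobolev spaces of negative order}, Oper. Theory Adv. Appl. 168, Birkh\"auser, 2006.
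\bibitem{JK} D. Jerison, C. E. Kenig, \emph{The Neumann problem on Lipschitz domains}, Bull. Amer. Math. Soc. 4 (1981).
\bibitem{JLMNR} V. John, A. Linke, C. Merdon, M. Neilan, L. G. Rebholz, \emph{On the divergence constraint in mixed finite element methods for incompressible flows}, SIAM Rev. 59 (2017).
\bibitem{K} T. Kato, \emph{Remarks on zero viscosity limit for nonstationary Navier--Stokes flows with boundary}, in Seminar on Nonlinear Partial Differential Equations, Springer, 1984.
\bibitem{LH} A. Lifschitz, E. Hameiri, \emph{Local stability conditions in fluid dynamics}, Phys. Fluids A 3 (1991).
\bibitem{LS} M. C. Lombardo, M. Sammartino, \emph{Zero viscosity limit of the Oseen equations in a channel}, SIAM J. Math. Anal. 33 (2001).
\bibitem{MK} S. Mishra, A. Khan, \emph{Structure-preserving and pressure-robust PINNs for incompressible Oseen problems}, arXiv:2605.04427 (2026).
\bibitem{MY} A. Morgulis, V. Yudovich, \emph{Arnold's method for asymptotic stability of steady inviscid incompressible flow through a fixed domain with permeable boundary}, Chaos 12 (2002).
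\bibitem{RPK} M. Raissi, P. Perdikaris, G. E. Karniadakis, \emph{Physics-informed neural networks}, J. Comput. Phys. 378 (2019).
\bibitem{S} M. K. Singh, \emph{Consistent CutPINNs for convection-diffusion equations on curved level-set domains}, arXiv:2606.29147 (2026).
\bibitem{Su} D. Sullivan, \emph{Cycles for the dynamical study of foliated manifolds and complex manifolds}, Invent. Math. 36 (1976).
\bibitem{TW} R. Temam, X. Wang, \emph{Boundary layers associated with incompressible Navier--Stokes equations: the noncharacteristic boundary case}, J. Differential Equations 179 (2002).
\bibitem{Ve} G. Verchota, \emph{Layer potentials and regularity for the Dirichlet problem for Laplace's equation in Lipschitz domains}, J. Funct. Anal. 59 (1984).
\end{thebibliography}
\end{document}
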